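# Explicit, Order-Optimal Compressed Sensing of p-Compressible Signals for 1 < p < 2 and k ≤ n^{1−δ}

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal in $\mathbb R^n$ is *$p$-compressible* if its $i$th largest coefficient is at most $i^{-1/p}$ in magnitude. For $1<p<2$, theorems of Kashin and Gluskin show that $\Theta(k(n/k)^{2-2/p})$ linear measurements are necessary and sufficient to reconstruct all such signals with error of the order of the worst-case $k$-term error. The matrices in these theorems are random.

We give an explicit construction with the optimal number of measurements up to a constant factor, with no logarithmic loss. It applies for all fixed $1<p<2$ and $\delta>0$, and all $k\le n^{1-\delta}$. The matrix has entries $0,\pm1$ and is built in deterministic polynomial time. Reconstruction is deterministic, and takes time sublinear in $n$ when $k\le\sqrt n$.

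As a consequence we obtain explicit subspaces attaining the Kashin–Gluskin order of the widths $d^m(B_p^n,\ell_2)$ and $d_m(B_2^n,\ell_q)$, for $1<p<2<q<\infty$ and $m\le n^{1-\delta}$. The method is combinatorial: we run group tests on short blocks of coefficients, and use signs inside the blocks to cancel the overhead of explicit group testing.

## 1 Introduction

We study whether an explicit measurement matrix can be as good as a random one, up to a constant factor, on signals with power-law decay.

**Sparse Approximation Background.** Fix an orthonormal dictionary $\Psi$ and identify a signal with its coefficient vector $x\in\mathbb R^n$. A matrix $T$ acting on coefficients is implemented by measuring the signal with $T\Psi$. Let $x^{(k)}$ retain the $k$ largest coefficients of $x$ in magnitude, and put $\sigma_k(x)_p=\|x-x^{(k)}\|_p$.

For $0<p<2$, call $x$ *$p$-compressible* if its $i$th largest magnitude is at most $i^{-1/p}$ for every $i$. This class contains the unit ball $B_p^n$ of $\ell_p$. For $k\le n/2$, the largest value of $\sigma_k(x)_2$ over the class is
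$$E_k=\Big(\sum_{k<i\le n}i^{-2/p}\Big)^{1/2}=\Theta(k^{1/2-1/p}).$$

**Compressed Sensing.** The goal is a single matrix $T$ from whose measurements every signal of the class can be recovered with error $O(E_k)$. For $p<1$, a random matrix with $O(k\log(n/k))$ rows suffices [3, 8]. For slower decay the answer comes from the theory of widths.

**Theorem 1** (Kashin [16], Gluskin [11]). *Fix $1<p<2$ and let $m\le n/2$. The infimum over $m\times n$ matrices $T$ of $\sup\{\|x\|_2: Tx=0,\ \|x\|_p\le1\}$ is*
$$d^m(B_p^n,\ell_2)=\Theta\big(\min\{1,\ n^{1-1/p}m^{-1/2}\}\big).$$

Equating this width with $E_k$ gives the optimal number of measurements,
$$m_k=k\,(n/k)^{2-2/p}.$$

**Outstanding Problems and Our Results.** The upper bound in Theorem 1 is probabilistic. Cormode and Muthukrishnan [5] gave explicit matrices for compressible signals with $p<1$, using a number of rows polynomial in $k$ and $\log n$. Their main open problem is to bring explicit constructions closer to the existential bounds.

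For $1<p<2$, the usual explicit matrices lose a power of $k$. The coherence bound for Reed–Solomon matrices [6] gives about $k\cdot m_k$ rows. Explicit restricted isometries have passed the square-root barrier [1] and recently reached order $m^{2/3-o(1)}$ [19], which is still polynomially short of random matrices. Extractors and expanders give nearly optimal matrices for exactly sparse signals [14] and nearly Euclidean sections of $\ell_1$ [12], with losses that grow with $n$.

Our results are as follows. In all of them $p$ and $\delta>0$ are fixed.

1. For $1<p<2$ and $k\le n^{1-\delta}$, we construct $O(m_k)$ measurements from which every $x$ is recovered with error $O(k^{1/2-1/p}\sigma_k(x)_p)$. For fixed $\varepsilon$, with $O(m_k/\varepsilon^2)$ measurements, every $p$-compressible signal gets a $k$-term representation of squared error at most $\sigma_k(x)_2^2+\varepsilon E_k^2$. The order $m_k$ is optimal (Theorem 3).

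2. More generally, for $1<p\le2$ and $kn^\delta\le m\le n$, we construct $O(m)$ measurements giving error
$$O\big(\sigma_k(x)_2+n^{1-1/p}m^{-1/2}\sigma_k(x)_p\big)$$
for every $x$. At polynomial precision, reconstruction takes time $O((m+k\sqrt m)\,n^\eta)$ for any fixed $\eta>0$ (Theorem 2). At $p=2$ this attains the factor $\sqrt{n/m}$, the best possible for a deterministic per-instance guarantee [4]. The algorithm also tolerates arbitrary corruption of a small random constant fraction of the measurements (Lemma 6).

3. The upper bound of Theorem 1 and its dual form are attained explicitly for $m\le n^{1-\delta}$ (Theorem 4). This yields explicit order-optimal subspaces, of every dimension, for $L_2$-Sobolev classes of small smoothness (Corollary 1).

We know of no earlier explicit construction within a constant factor of $m_k$ when $k$ is a general power of $n$. We do not obtain the optimal order for $p\le1$, which includes the range treated in [5], or for $m=n^{1-o(1)}$.

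**Technical Overview.** A combinatorial scheme separates the large coefficients into buckets and reads off their names with bit tests [5, 9, 10]. Explicit separation comes from extractors [14] and polynomials [6, 18]. Each component has an overhead: the extractor has many seeds and loses entropy, the bit tests multiply the rows by $\log n$, and each of $\log k$ scales needs its own tests. The usual analysis bounds the noise in each test by the triangle inequality, so all of this overhead is lost.

We recover it by showing that the small coefficients cannot push in the worst direction in many tests at once. Coefficients are hashed in *blocks* of length $g$, a small power of $n$. Each test multiplies a block by its own sign vector. If a block meets only a few of the tests that matter, the corresponding sign vectors satisfy Khintchine's inequality, as in the moment calculation for $\Lambda(q)$-sets [23]. Multiplying the number of tests by $L$ then divides the typical noise by $\sqrt L$, which is exactly the rate in Theorem 1.

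Here "a few" may be a small power of $n$. So one stage covers a polynomial range of scales, and a constant number of stages suffices. The individual components are standard. The new step is this cancellation, proved in Lemma 4.

### 1.1 Preliminaries

We write $p'=p/(p-1)$. Constants $C$ and $O(\cdot)$ depend only on the fixed parameters, and $n$ is sufficiently large in terms of them. *Explicit* means computable in deterministic time polynomial in $n$. Reconstruction time counts arithmetic operations.

**Definition 1.** Maps $h_1,\dots,h_D:[N]\to[B]$ form a *strong $(t,\epsilon)$-extractor* if the following holds. Whenever $b\in[N]$ takes each value with probability at most $1/t$, and $\omega\in[D]$ is uniform and independent of $b$, the pair $(\omega,h_\omega(b))$ is within total variation distance $\epsilon$ of uniform.

We use the following known results.

* **Extractors** [13]. For fixed $\epsilon,\gamma>0$ and large $t\le N$, there are strong $(t,\epsilon)$-extractors with $D=\operatorname{polylog}N$ and $t^{1-\gamma}\le B\le t$, computable in time $\operatorname{polylog}N$.
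* **Codes** [15]. There is an absolute constant $\alpha_0>0$ and an explicit code $[N]\to\{0,1\}^\ell$, with $\ell=O(\log N)$, that is encoded, and decoded from $\alpha_0\ell$ errors, in time $\operatorname{polylog}N$.
* **The ellipsoid method** [22]. An $L$-Lipschitz convex function on a ball of radius $U$ in $\mathbb R^g$ can be minimized to accuracy $\xi$ in $O(g^2\log(2+LU/\xi))$ steps. Each step uses one value, one subgradient and $O(g^2)$ further operations.

We also need a table of signs that has small bias [21] in both directions.

**Definition 2.** Vectors $\zeta_{\tau,r}\in\{\pm1\}^g$, for $\tau\in[\Delta]$ and $r\in[R]$, form a *sign table of order $Q$* if:

1. For any nonempty set of at most $Q$ labels $(\tau,r)$, the product of the $\zeta_{\tau,r}(i)$ has average over $i\in[g]$ at most $g^{-1/3}$ in magnitude.
2. For any nonempty set of at most four pairs $(r,i)$, the product of the $\zeta_{\tau,r}(i)$ has average over $\tau\in[\Delta]$ at most $\Delta^{-1/3}$ in magnitude.

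**Lemma 1** (Sign tables). *Fix $R$, $\kappa>0$ and an even $Q\ge4$. Suppose $g\ge n^\kappa$, $\Delta\le n^{O(1)}$ and $g^2\Delta^{-1/3}=o(1)$. Then a sign table can be constructed explicitly, and it has the following properties.*

*(a) If $a$ has at most $g^{2/(3Q)}$ nonzero entries, then*
$$\Big\|\sum a_{\tau,r}\zeta_{\tau,r}\Big\|_Q\le Cg^{1/Q}\|a\|_2 .$$

*(b) For a unit vector $w\in\mathbb R^g$ and uniform $\tau$, the variables $Y_r=\langle\zeta_{\tau,r},w\rangle$ satisfy*
$$\mathsf E\,Y_r^2\le2,\qquad \mathsf E|Y_r|\ge\tfrac12,\qquad \Pr\big[\max_r|Y_r|<\tfrac12\big]\le 4/R .$$

*Proof.* Take the entries to be $QW$-wise independent uniform signs, for a large even constant $W$. Each average in Definition 2 is a mean of $L\ge n^\kappa$ signs that are $W$-wise independent. By its $W$th moment, it exceeds $L^{-1/3}$ in magnitude with probability at most $W^{W/2}L^{-W/6}$. There are $n^{O(Q)}$ averages, so for large $W$ some table satisfies every condition. The standard sample space of bounded-degree polynomials has polynomial size. We enumerate it and check the conditions.

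For (a), expand the $Q$th power and average over $i$. The terms in which every label occurs an even number of times sum to the $Q$th moment for independent signs, which is at most $Q^{Q/2}\|a\|_2^Q$. The other terms total at most $g^{-1/3}\|a\|_1^Q\le\|a\|_2^Q$.

For (b), each mixed moment of the $Y_r$ of order at most four differs from its value for independent signs by at most $\Delta^{-1/3}\|w\|_1^4=o(1)$. Hence $\mathsf EY_r^2=1+o(1)$ and $\mathsf EY_r^4\le3+o(1)$. Hölder's inequality gives
$$\mathsf E|Y_r|\ge(\mathsf EY_r^2)^{3/2}(\mathsf EY_r^4)^{-1/2}\ge\tfrac12 .$$
Also $\mathsf E(R^{-1}\sum_rY_r^2-1)^2\le2/R+o(1)$. If every $|Y_r|<1/2$, this square exceeds $9/16$. Markov's inequality gives the last claim. □

## 2 Non-adaptive Constructions

We begin with the bound to be matched. It is classical [11], and we include a short proof.

**Lemma 2.** *Let $1<p\le2$, $m\le n/2$ and $\rho=n^{1-1/p}m^{-1/2}$. Every $m\times n$ matrix has a nonzero kernel vector $x$ with*
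$$\|x\|_2\ge\tfrac12\rho\,\sigma_1(x)_p\qquad\text{and}\qquad\|x\|_2\ge\tfrac13\min\{1,\rho\}\|x\|_p .$$

*Proof.* Let $x_{-i}$ be $x$ with coordinate $i$ removed. Both claims follow if some kernel vector has $|x_i|>\frac\rho2\|x_{-i}\|_p$ for some $i$.

Suppose there is no such vector. By duality, for each $i$ the row space contains a vector whose $i$th entry is 1 and whose other entries have $\ell_{p'}$ norm at most $\rho/2$. These other entries have $\ell_2$ norm at most $\frac12\sqrt{n/m}$. The $n$ vectors form a matrix with trace $n$, rank at most $m$, and squared Frobenius norm at most $n(1+n/4m)$. The squared trace is at most the rank times the squared Frobenius norm. So $n\le m+n/4$, a contradiction. □

Since $x$ and $-x$ have the same measurements, any reconstruction errs by at least $\|x\|_2$ on one of them.

### 2.1 Arbitrary signals

Fix $1<p\le2$ and $\delta,\eta\in(0,1)$, and let $kn^\delta\le m\le n$. Choose an even integer $Q\ge\max\{p',8/\delta\}$ and set
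$$\kappa=\min\Big\{\frac\delta{20},\frac\eta4\Big\},\qquad \gamma=\frac{\kappa}{5Q},\qquad \alpha=\min\Big\{\frac{\alpha_0}4,\frac1{200}\Big\},\qquad \epsilon_0=\frac\alpha{12},\qquad R=\Big\lceil\frac4\alpha\Big\rceil .$$

Split the coordinates into $N=\lceil n/g\rceil$ blocks of length $g=\lceil n^\kappa\rceil$, padding with zeros. In this subsection $u_b\in\mathbb R^g$ denotes block $b$ of a vector $u$, and $u_S$ is the restriction of $u$ to a set $S$ of blocks. Let $c_1(b),\dots,c_\ell(b)$ be the codeword of $b$. Define
$$\mu(u)=n^{1/Q}m^{-1/2}\|u\|_{Q'},\qquad \Phi(u)=\|u\|_2+\mu(u).$$

**Transform Definition.** The transform is a concatenation of *stages*. A stage has an integer parameter $1\le K\le k$, and we put $t=\lceil Kn^{-\gamma}\rceil$. The first stage has $K=k$. The next has parameter $2(t-1)$, and so on until the parameter is zero. Since $2(t-1)<2Kn^{-\gamma}$, there are $O(1)$ stages. Each has three components.

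*Bins.* Take a strong $(t,\epsilon_0)$-extractor $h_\omega:[N]\to[B]$, $\omega\in[D]$, with $D\le\operatorname{polylog}n$ and $tn^{-\gamma}\le B\le t$. If $t<n^\gamma$, simply take $B=D=1$. The *bin* $(\omega,a)$ consists of the blocks with $h_\omega(b)=a$.

*Buckets.* Choose a prime $F$ with
$$m\le D\ell BF^2\le4m. \tag{1}$$
Since $m/B\ge n^\delta$, we have $F\ge n^{\delta/3}$. Let $M=\lceil3/\delta\rceil$. Use the base-$F$ digits of $b-1$ to give each block $b$ its own polynomial $P_b$ over $\mathbb F_F$ of degree less than $M$. The *bucket* $(\omega,a,j,y)$ consists of the blocks of bin $(\omega,a)$ with $P_b(j)=y$.

*Tests.* A *test* is a triple $\tau=(\omega,j,l)\in[D]\times\mathbb F_F\times[\ell]$. There are $\Delta=DF\ell$ tests. Take a sign table of order $Q$ indexed by them. Lemma 1 applies, because $g^2=O(n^{\delta/10})$ and $\Delta^{1/3}\ge n^{\delta/9}$.

The stage matrix $A$ has one row for each bucket $(\omega,a,j,y)$, position $l\in[\ell]$, side $d\in\{0,1\}$ and repetition $r\in[R]$. Applied to $u$, that row gives
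$$\sum_{b:\ h_\omega(b)=a,\ P_b(j)=y,\ c_l(b)=d}\langle\zeta_{(\omega,j,l),r},\,u_b\rangle .$$
By (1), $A$ has at most $8Rm$ rows. Its entries are $0,\pm1$.

Put $s=2K/(\epsilon_0B)$, so that $s=O(n^{2\gamma})$. Our choice of constants ensures
$$sM\le\epsilon_0F,\qquad DsM\ell\le n^{3\gamma}\le g^{2/(3Q)}. \tag{2}$$

**Reconstruction Algorithm.** Let $\xi>0$ be the desired numerical precision, and put $\xi'=\xi/n$. Start with $\hat x=0$ and process the stages in order. At a stage with matrix $A$ and parameter $K$, let $u=x-\hat x$ and compute $Au=Ax-A\hat x$.

1. *Identify.* For each bucket and each $l$, read the bit $d$ whose side contains the measurement of largest magnitude. Decode the resulting $\ell$-bit word. If it decodes to a block of this bucket, that block receives a vote. Blocks with at least $DF/2$ votes are *candidates*.

2. *Estimate.* For a candidate $b$, let $y_{\tau,r}$ be the entry of $Au$ in the unique row with label $(\tau,r)$ that contains $b$. Let $\tilde u_b$ minimize
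$$\varphi(w)=\frac1{R\Delta}\sum_{\tau,r}\big|y_{\tau,r}-\langle\zeta_{\tau,r},w\rangle\big|$$
over $w\in\mathbb R^g$, to accuracy $\xi'/4$. This is $\ell_1$ decoding as in [2]. For other blocks set $\tilde u_b=0$.

3. *Update.* Let $J$ consist of the $K$ blocks with largest $\|\tilde u_b\|_2$. Add $\tilde u_J$ to $\hat x$.

For the analysis, fix a stage and a block $b$. A test $\tau=(\omega,j,l)$ determines $2R$ rows for $b$: those at position $l$ in the bucket $(\omega,h_\omega(b),j,P_b(j))$, on both sides. The *noise of $(b,\tau)$* is the largest magnitude among these $2R$ measurements after the contribution of $u_b$ is subtracted.

Let $\nu_b$ be the $\lceil\alpha\Delta\rceil$th largest of the $\Delta$ noises of $b$. Thus at least $\alpha\Delta$ tests have noise at least $\nu_b$, and fewer than $\alpha\Delta$ have noise greater than $\nu_b$.

**Lemma 3** (Block recovery). *Every block satisfies $\|\tilde u_b-u_b\|_2\le8\nu_b+\xi'$.*

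*Proof.* Suppose first that $\|u_b\|_2>4\nu_b$. By Lemma 1(b), at least a $1-2\alpha$ fraction of tests have both noise at most $\nu_b$ and $\max_r|\langle\zeta_{\tau,r},u_b\rangle|>2\nu_b$. In such a test, some measurement on side $c_l(b)$ exceeds $\nu_b$ in magnitude, and none on the other side does. So the bit is read correctly.

By Markov's inequality, at least half of the $DF$ buckets of $b$ have at most $4\alpha\ell\le\alpha_0\ell$ wrong bits. Hence $b$ is a candidate. Every non-candidate therefore has $\|u_b\|_2\le4\nu_b$, and satisfies the lemma.

Now let $b$ be any candidate, and put $w=\tilde u_b-u_b$. Call a test *bad* if its noise exceeds $\nu_b$. The term $(\tau,r)$ of $\varphi(\tilde u_b)-\varphi(u_b)$ is at least $|\langle\zeta_{\tau,r},w\rangle|-2\nu_b$ if $\tau$ is not bad. It is at least $-|\langle\zeta_{\tau,r},w\rangle|$ if $\tau$ is bad. By Lemma 1(b) and Cauchy–Schwarz,
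$$\frac{\xi'}4\ \ge\ \varphi(\tilde u_b)-\varphi(u_b)\ \ge\ \Big(\frac12-2\sqrt{2\alpha}\Big)\|w\|_2-2\nu_b\ \ge\ \frac{\|w\|_2}4-2\nu_b .\qquad\square$$

The next lemma is the main step. Its bound does not involve the coefficients in $S$, the number of seeds, or the length of the code.

**Lemma 4** (Total noise). *For every vector $u$ and every set $S$ of at most $2K$ blocks, there is a set $X\subseteq S$ with $|X|\le t-1$ such that*
$$\sum_{b\in S\setminus X}\nu_b^2\le C\,\mu(u_{S^c})^2 .$$

*Proof.* If $|S|<t$, take $X=S$. Otherwise let $\nu^*$ be the $t$th largest value of $\nu_b$ over $S$. For $b\in S$ put $z_b=\min\{\nu_b,\nu^*\}$, and let $X=\{b\in S:\nu_b>\nu^*\}$. It suffices to show $\|z\|_2\le C\mu(u_{S^c})$, and we may assume $z\ne0$.

*Choosing the tests.* Draw $b\in S$ with probability $z_b^2/\|z\|_2^2$. Each of these probabilities is at most $1/t$. Independently draw a uniform test $\tau=(\omega,j,l)$.

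Call a bin *heavy* if $\sum z_b^2$ over its members in $S$ exceeds $2\|z\|_2^2/B$. Call it *crowded* if it has more than $s$ members in $S$. We bound three probabilities.

* Under the law of $(\omega,h_\omega(b))$, a heavy bin has more than twice its uniform probability. By the extractor property, the bin of $b$ is heavy with probability at most $2\epsilon_0$.
* For each $\omega$, at most $2K/s=\epsilon_0B$ bins are crowded. By the extractor property, the bin of $b$ is crowded with probability at most $2\epsilon_0$.
* Distinct polynomials $P_b$ agree at fewer than $M$ points. So if the bin of $b$ is not crowded, its bucket contains another member of $S$ with probability at most $sM/F\le\epsilon_0$.

*Retain* the pair $(b,\tau)$ if none of these three events occurs and its noise is at least $\nu_b$. A pair is retained with probability at least $\alpha-5\epsilon_0\ge\alpha/2$.

For each retained pair, choose a row in which its noise is attained. The bucket contains no other member of $S$, so the entry of $Au_{S^c}$ in that row has magnitude at least $z_b$. For the same reason, distinct retained pairs choose distinct rows.

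Define a vector $v$ on the rows. On the row chosen by $(b,\tau)$, let $v$ be $z_b$ times the sign of $Au_{S^c}$ there. Elsewhere let $v$ be zero. Then
$$\langle A^{\mathsf T}v,u_{S^c}\rangle=\langle v,Au_{S^c}\rangle\ \ge\sum_{(b,\tau)\text{ retained}}z_b^2\ \ge\ \frac\alpha2\,\Delta\|z\|_2^2. \tag{3}$$

*Cancellation in the other blocks.* Fix a block $b'\notin S$. It lies in exactly one row with each label $(\tau,r)$. Writing $a_{\tau,r}$ for the value of $v$ on that row, we have
$$(A^{\mathsf T}v)_{b'}=\sum_{\tau,r}a_{\tau,r}\,\zeta_{\tau,r}.$$

A nonzero $a_{\tau,r}$ comes from a retained pair $(b,\tau)$ with $h_\omega(b)=h_\omega(b')$ and $P_b(j)=P_{b'}(j)$. For a given $\omega$, this can happen only if the bin of $b'$ is neither heavy nor crowded. Each $b\in S$ in that bin then accounts for at most $M\ell$ nonzero coefficients, each of magnitude $z_b$. Summing over $\omega$, we find that $a$ has at most $DsM\ell$ nonzero entries and that
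$$\|a\|_2^2\le 2DM\ell\,\|z\|_2^2/B .$$

By (2), Lemma 1(a) applies to every block $b'\notin S$. Summing $Q$th powers over these blocks, and using $Ng\le2n$, gives
$$\|(A^{\mathsf T}v)_{S^c}\|_Q\le Cn^{1/Q}\sqrt{D\ell/B}\;\|z\|_2. \tag{4}$$

Combine (3) and (4) by Hölder's inequality. Since $\Delta=DF\ell$, we get
$$\|z\|_2\le\frac{Cn^{1/Q}\|u_{S^c}\|_{Q'}}{\sqrt{D\ell BF^2}}\le C\mu(u_{S^c}),$$
where the last step uses (1). □

**Lemma 5** (Progress in one stage). *Let $u$ and $u'$ be the residuals before and after a stage with parameter $K$. For every set $H$ of at most $K$ blocks, there is a set $H'$ of at most $2(t-1)$ blocks with*
$$\Phi(u'_{H'^c})\le C\big(\Phi(u_{H^c})+\sqrt k\,\xi'\big).$$

*Proof.* Apply Lemma 4 to $S=H\cup J$ to obtain $X$. Since $|H|\le|J|$, there is an injection $\pi:H\setminus J\to J\setminus H$. Let $H'=X\cup\pi^{-1}(X)$.

For $b\in J\setminus H'$, Lemma 3 gives $\|u'_b\|_2\le8\nu_b+\xi'$.

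For $b\in H\setminus(J\cup H')$, we have $u'_b=u_b$, and $\|\tilde u_b\|_2\le\|\tilde u_{\pi(b)}\|_2$ by the choice of $J$. Two applications of Lemma 3 give
$$\|u'_b\|_2\le\|u_{\pi(b)}\|_2+8\nu_b+8\nu_{\pi(b)}+2\xi'.$$
Here neither $b$ nor $\pi(b)$ lies in $X$, and $\pi(b)\notin H$.

Hence $f=u'_{S\setminus H'}$ satisfies
$$\|f\|_2\le\|u_{H^c}\|_2+C\mu(u_{H^c})+C\sqrt k\,\xi'.$$
The vector $f$ has at most $2kg$ nonzero coordinates, so
$$\mu(f)\le n^{1/Q}\sqrt{2kg/m}\,\|f\|_2\le\|f\|_2,$$
using $1/Q\le\delta/8$ and $k/m\le n^{-\delta}$. Finally $u'_{H'^c}=f+u_{S^c}$, and $\Phi(u_{S^c})\le\Phi(u_{H^c})$. □

**Theorem 2.** *Fix $1<p\le2$ and $\delta,\eta\in(0,1)$. For $kn^\delta\le m\le n$ there is an explicit matrix $T$ with $O(m)$ rows and entries $0,\pm1$, with the following property. For every $x\in\mathbb R^n$ and $\xi>0$, a deterministic algorithm computes from $Tx$ a vector $\hat x$ with*
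$$\|x-\hat x\|_2\le C\Big(\sigma_k(x)_2+\frac{n^{1-1/p}}{\sqrt m}\,\sigma_k(x)_p\Big)+\xi .$$
*It takes time $O\big((m+k\sqrt m)\,n^\eta\log(2+\|x\|_2/\xi)\big)$.*

*Proof.* Let $H$ consist of the blocks containing the $k$ largest coefficients. Since $Q'\le p$, Hölder's inequality gives
$$\Phi(x_{H^c})\le\sigma_k(x)_2+n^{1-1/p}m^{-1/2}\sigma_k(x)_p .$$
Apply Lemma 5 at each of the $O(1)$ stages. After the last stage the exceptional set is empty. Since $C\sqrt k\,\xi'\le\xi$, the error bound follows.

Now consider the time for one stage. Identification takes $m\operatorname{polylog}n$ operations. There are $DBF^2$ buckets, so there are at most $2BF$ candidates.

By Lemma 1(b), a minimizer of $\varphi$ has norm $O(\|Au\|_\infty)$. We run the ellipsoid method on a ball of that radius, so all vectors in the $O(1)$ stages have norm at most $n^{O(1)}\|x\|_2$. Each ellipsoid step costs $O(\Delta g)$. As $BF\Delta\le4m$, estimation costs $O(mg^3\log(n+n\|x\|_2/\xi))$ in total.

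Finally, $\hat x$ occupies $O(k)$ blocks, and $\Delta\le\sqrt m\operatorname{polylog}n$ by (1). So computing $A\hat x$ costs $kg\sqrt m\operatorname{polylog}n$. The time bound follows from $\kappa\le\eta/4$. □

By Lemma 2, the factor $n^{1-1/p}/\sqrt m$ cannot be improved in order when it is at least a large constant. When it is smaller, its optimality is part 3 of the next theorem.

### 2.2 p-compressible signals

**Theorem 3.** *Fix $1<p<2$ and $\delta,\varepsilon\in(0,1)$. Let $k\le n^{1-\delta}$ and $m_k=k(n/k)^{2-2/p}$.*

1. *There are $O(m_k)$ explicit measurements from which every $x\in\mathbb R^n$ is reconstructed with*
$$\|x-\hat x\|_2\le Ck^{1/2-1/p}\sigma_k(x)_p+\xi .$$
2. *There are $O(m_k/\varepsilon^2)$ explicit measurements from which every $p$-compressible $x$ is given a $k$-term representation $x^\sharp$ with*
$$\|x-x^\sharp\|_2^2\le\sigma_k(x)_2^2+\varepsilon E_k^2 .$$
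3. *For any constant $C_0\ge1$ and all sufficiently large $k$, a matrix that allows error at most $C_0E_k$ on all $p$-compressible signals has $\Omega(m_k/C_0^2)$ rows.*

*In parts 1 and 2 the reconstruction time is that of Theorem 2. At polynomial precision it is sublinear in $n$ when $k\le\sqrt n$.*

*Proof.* We use the relations
$$kn^{\delta(2-2/p)}\le m_k\le n,\qquad n^{1-1/p}m_k^{-1/2}=k^{1/2-1/p}.$$
The first allows us to apply Theorem 2, with a smaller $\delta$, at any constant multiple of $k$.

For part 1, use sparsity $2k$ and $m=\lceil m_k\rceil$. The coefficients beyond the $2k$th are at most $k^{-1/p}\sigma_k(x)_p$ in magnitude. Hence $\sigma_{2k}(x)_2\le k^{1/2-1/p}\sigma_k(x)_p$, and the bound follows.

For part 2, let $k'=\lceil C_1\varepsilon^{-2p/(2-p)}k\rceil$ with $C_1$ large. Then $m_{k'}=O(m_k/\varepsilon^2)$. Apply Theorem 2 with sparsity $k'$, with $m=\lceil m_{k'}\rceil$, with $\xi=1/n$, and with the exponent $p_0=(1+p)/2$.

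A $p$-compressible $x$ has $\|x\|_{p_0}\le Cn^{1/p_0-1/p}$ and $\sigma_{k'}(x)_2\le Ck'^{\,1/2-1/p}$. For large $C_1$ this gives
$$\|x-\hat x\|_2\le Ck'^{\,1/2-1/p}\le\varepsilon E_k/6 .$$
Output $x^\sharp=\hat x^{(k)}$. Since $\|\hat x-x^\sharp\|_2\le\|\hat x-x^{(k)}\|_2$, we have
$$\|x-x^\sharp\|_2\le\sigma_k(x)_2+2\|x-\hat x\|_2\le\sigma_k(x)_2+\varepsilon E_k/3 .$$
Square this and use $\sigma_k(x)_2\le E_k$.

For part 3, we may assume the matrix has $m\le n/2$ rows. The class contains $B_p^n$, so Lemma 2 gives $\min\{1,n^{1-1/p}m^{-1/2}\}\le3C_0E_k$. For large $k$ the right side is less than 1, and rearranging gives the claim.

Finally, if $k\le\sqrt n$ then $m_k\le n^{3/2-1/p}$ and $k\sqrt{m_k}\le n^{5/4-1/(2p)}$. Both exponents are less than 1, so the time is sublinear for small $\eta$. □

**Tolerance to Error.** Cormode and Muthukrishnan [5] allow a random subset of the measurements to be corrupted arbitrarily. Their sublinear-time randomized algorithm tolerates a fraction $O(1/\log n)$. Our algorithm tolerates a constant fraction, for all signals at once, together with additive noise.

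**Lemma 6.** *Scale each stage of $T$ to have unit columns. There is a constant $\pi_0>0$ with the following property. Mark each row independently with probability $\pi_0$. With probability $1-\exp(-n^{\Omega(1)})$, the following holds for all $x$ and $e$. If the observations equal $Tx+e$ on the unmarked rows, and are arbitrary on the marked rows, then the error bound of Theorem 2 holds with an extra term $C\|e\|_2$.*

*Proof.* Undo the scaling in a stage, so that its part of $e$ is multiplied by $\sqrt{R\Delta}$. Define the noise of $(b,\tau)$ from the observed values. The proof of Lemma 3 is unchanged.

Let $\pi_0=\epsilon_0/(4R)$. Each test of a block involves a marked row with probability at most $\epsilon_0/2$, and different tests involve disjoint rows. We have $\Delta\ge n^{\delta/3}$. By Hoeffding's inequality and a union bound, with the stated probability every block in every stage has at most $\epsilon_0\Delta$ such tests.

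In Lemma 4, discard these tests as well. A pair is still retained with probability at least $\alpha-6\epsilon_0=\alpha/2$. Choose the signs of $v$ from the observed noise. Since $\|v\|_2\le\sqrt\Delta\|z\|_2$, inequality (3) holds after adding $\sqrt R\,\Delta\|z\|_2\|e\|_2$ to its left side. Therefore
$$\|z\|_2\le C\big(\mu(u_{S^c})+\|e\|_2\big).$$
The extra term passes through the $O(1)$ applications of Lemma 5. □

## 3 Explicit Subspaces for Widths

The Kolmogorov width $d_m(W,Y)$ is the least error with which a subspace of dimension at most $m$ approximates every member of $W$ in the norm of $Y$. For $2\le r<q<\infty$ and $m\le n/2$, Gluskin [11] proved
$$d_m(B_r^n,\ell_q)=\Theta\big(\min\{1,n^{1/q}m^{-1/2}\}^{\theta}\big),\qquad\theta=\frac{1/r-1/q}{1/2-1/q}. \tag{5}$$

**Theorem 4.** *Fix $1<p<2$ and $\delta>0$, and let $q=p'$. For every $m\le n^{1-\delta}$ there is an explicit $0,\pm1$ matrix $T$ with at most $m$ rows such that*
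$$\|x\|_2\le C\min\{1,n^{1-1/p}m^{-1/2}\}\,\|x\|_p\qquad\text{whenever }Tx=0 .$$
*The row space of $T$ attains the order (5) for every $2\le r<q$.*

*Proof.* Let $\rho=n^{1-1/p}m^{-1/2}$. If $\rho$ is at least a small constant, the inequality $\|x\|_2\le\|x\|_p$ suffices.

Otherwise put $k=\lfloor c\rho^{-2p/(2-p)}\rfloor\ge1$, where $c$ is a small constant. Then $m_k\le c^{2/p-1}m$. So $k\le n^{1-\delta}$, and the matrix of Theorem 3(1) has at most $m$ rows. On zero measurements the algorithm outputs zero. Letting $\xi\to0$, every kernel vector satisfies
$$\|x\|_2\le Ck^{1/2-1/p}\|x\|_p\le C\rho\|x\|_p .$$

By duality, the largest $\ell_q$ distance from a point of $B_r^n$ to the row space equals the supremum of $\|x\|_{r'}/\|x\|_p$ over the kernel. Hölder's inequality gives $\|x\|_{r'}\le\|x\|_2^\theta\|x\|_p^{1-\theta}$, which proves the second claim. □

For function classes of small smoothness, the restriction on $m$ disappears. Let $W_2^a$ be the unit ball of the periodic $L_2$-Sobolev space of order $a$ on $[0,1]$. For $2<q<\infty$ and $1/2-1/q<a<1/2$, the work of Kashin [17] and Kulanin [20] gives
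$$d_m(W_2^a,L_q)=\Theta\big(m^{-(q/2)(a-1/2+1/q)}\big). \tag{6}$$

**Corollary 1.** *Fix $q$ and $a$ in this range. For every $m$, a space of step functions of dimension at most $m$ attaining the order (6) can be constructed in deterministic time polynomial in $m$.*

*Proof.* It suffices to obtain dimension $O(m)$. Expand $f\in W_2^a$ in the Haar basis, and include the constants in the subspace. The level with $n=2^j$ functions has a coefficient vector $w$ with $\|w\|_2\le Cn^{-a}$. A function in this level with coefficients $w$ has $L_q$ norm $n^{1/2-1/q}\|w\|_q$.

Put $n_*=m^{q/2}$, $\lambda=1/2-a\in(0,1/q)$ and $E=n_*^\lambda m^{-1/2}$. Then $E$ is the order in (6). Omitting all levels with $n>n_*$ costs $O(n_*^{\lambda-1/q})=O(E)$.

Give level $n\le n_*$ the budget $m(n)=\lceil m(n/n_*)^\lambda\rceil$. These budgets sum to $O(m)$. Fix a small $\delta>0$. There are three cases.

* If $m(n)\ge n$, keep the whole level.
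* If $m(n)\le n^{1-\delta}$, Theorem 4 gives error at most $Cn^\lambda m(n)^{-1/2}\le CE(n/n_*)^{\lambda/2}$.
* Otherwise use Theorem 4 with dimension $\lfloor n^{1-\delta}\rfloor$, which loses a further factor $O(n^{\delta/2})$. In this case $n\le m^{1/(1-\delta)}$. Since $q>2$, we have $n^{\delta/2}\le(n_*/n)^{\lambda/4}$ for small $\delta$.

In every case the error is at most $CE(n/n_*)^{\lambda/4}$. These errors sum to $O(E)$. □

## 4 Concluding Remarks

For $1<p<2$ and $k\le n^{1-\delta}$, randomness saves at most a constant factor in the size of a matrix that works for all $p$-compressible signals.

Two limits of the method remain. First, for $p\le1$ the optimal number of rows exceeds $k$ by only logarithmic factors, which leaves no room for blocks of polynomial length. Taking the exponent in Theorem 2 close to 1 does give $O(kn^\delta)$ explicit measurements with error $O(\sigma_k(x)_2+k^{-1/2}\sigma_k(x)_1)$. This error is $O(E_k)$ on $p$-compressible signals for each $p<1$, but we do not reach $O(k\log(n/k))$ rows.

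Second, when $m$ is proportional to $n$, a bounded number of our stages no longer covers all scales. An explicit form of Kashin's theorem in that range would seem to need rows that serve many scales at once.

It would also be useful to remove the term $k\sqrt m$ from the reconstruction time. It arises only from computing $A\hat x$.

## References

[1] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova. Explicit constructions of RIP matrices and related problems. *Duke Math. J.*, 159, 2011.

[2] E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 51, 2005.

[3] E. Candès and T. Tao. Near-optimal signal recovery from random projections: universal encoding strategies? *IEEE Trans. Inform. Theory*, 52, 2006.

[4] A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best k-term approximation. *J. Amer. Math. Soc.*, 22, 2009.

[5] G. Cormode and S. Muthukrishnan. Combinatorial algorithms for compressed sensing. DIMACS Technical Report 2005-40, 2005. Supersedes [7].

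[6] R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 23, 2007.

[7] G. Cormode and S. Muthukrishnan. Towards an algorithmic theory of compressed sensing. DIMACS Technical Report 2005-25, 2005.

[8] D. Donoho. Compressed sensing. *IEEE Trans. Inform. Theory*, 52, 2006.

[9] A. Gilbert, Y. Li, E. Porat, and M. Strauss. Approximate sparse recovery: optimizing time and measurements. In *STOC*, 2010.

[10] A. Gilbert, M. Strauss, J. Tropp, and R. Vershynin. One sketch for all: fast algorithms for compressed sensing. In *STOC*, 2007.

[11] E. Gluskin. Norms of random matrices and widths of finite-dimensional sets. *Mat. Sbornik*, 120, 1983.

[12] V. Guruswami, J. Lee, and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica*, 30, 2010.

[13] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56, 2009.

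[14] P. Indyk. Explicit constructions for compressed sensing of sparse signals. In *SODA*, 2008.

[15] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inform. Theory*, 18, 1972.

[16] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

[17] B. Kashin. Widths of Sobolev classes of small-order smoothness. *Vestnik Moskov. Univ. Ser. I Mat. Mekh.*, 1981.

[18] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory*, 10, 1964.

[19] C. Kümmerle and D. Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475, 2026.

[20] E. Kulanin. Estimates for widths of Sobolev classes of small-order smoothness. *Vestnik Moskov. Univ. Ser. I Mat. Mekh.*, 1983.

[21] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 22, 1993.

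[22] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[23] W. Rudin. Trigonometric series with gaps. *J. Math. Mech.*, 9, 1960.
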